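# Robot Education from Whole Demonstrations: a Classification of Rank-Dependent Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert who compares two long demonstrations may weigh their best or worst moments more than the others. This paper studies how many judgments a robot then needs. Each step of a trajectory has one of $n$ types, each type has a hidden score, and the expert averages the sorted scores with known weights. The dynamics and the preference noise are known, the state space is unrestricted, and only judgments are counted.

Among *all* such rules, polynomially many judgments suffice for accuracy $1/n$ in exactly two cases: the cumulative weight function is a polynomial, or the best moment alone counts. A proper mixture of the two costs $n^{\Theta(\log n)}$ judgments. Every other piecewise polynomial rule costs $2^{n^{\Theta(1)}}$. The quasi-polynomial upper bound covers any linear utility plus a multiple-instance term, in any finite-horizon MDP. The lower bounds hold even if the expert reveals exact utilities. With one-step excerpts, every rule has polynomial cost.

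## 1 Position of the problem

Preference-based reinforcement learning trains a robot through comparisons of its behaviors. The expert may be shown short excerpts [16] or whole trajectories, as in the Interactive Bayesian Policy Search of Akrour, Schoenauer and Sebag [2]. That work assumes a utility that is linear in the trajectory features. It closes by proposing a multiple-instance model [4], in which a few sub-behaviors of a long demonstration decide the judgment.

This proposal raises two questions. Can a robot still learn from few judgments when it is not told which moments mattered? And for which experts do excerpts bring more than a polynomial saving?

The contribution of this paper is an answer for rank-dependent experts. The linear model and the pure multiple-instance model both have polynomial cost, but their mixture has quasi-polynomial cost, with matching upper and lower bounds on the exponent. The rules of polynomial cost are characterized without any regularity assumption.

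**Notations.** A *task* is a finite MDP of horizon $H$, known to the robot. Each state carries one of $n$ *types*, standing for sub-behaviors. The numbers of states and actions are unrestricted. A trajectory $\tau$ is the sequence of $H$ states that follow the initial state. Policies may be randomized and depend on the history. The *loss* of a policy is the optimal expected utility minus its own expected utility. The notation $\log$ means base 2.

For additive utilities, trajectory comparisons give polynomial sample complexity [12, 15]. Under coverage assumptions, outcome supervision is also within polynomial factors of stepwise supervision [8]; see [13] for a recent offline theory. Non-additive judgments of episodes are documented in psychology [9] and have been modelled empirically by multiple-instance learning [7]. That the pure worst-moment rule has exponential cost is the familiar combination-lock argument, and is not claimed as new.

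General guarantees for nonlinear utilities rest on the eluder dimension [6, 14, 15]. This dimension is already exponential for the best-moment rule (section 2.2). Following the observation that optimism needs less than a bounded eluder dimension [5], only overestimates are counted here. They are bounded by adapting a rank-halving argument from communication complexity [10, 11]. Rank is unstable under noise, so it is replaced by a supermodular log-determinant.

Section 2 states the classification and the upper bounds. Section 3 presents the hard tasks, and section 4 discusses the scope of the results. All proofs are in section 5.

## 2 Education by a rank-dependent expert

### 2.1 Preference and noise model

A *rule* is a nondecreasing function $\Lambda:[0,1]\to[0,1]$ with $\Lambda(0)=0$ and $\Lambda(1)=1$. The expert has hidden scores $r\in[0,1]^n$. Let $r_{(1)}\ge\dots\ge r_{(H)}$ be the scores met along $\tau$, and let $\mathbf u(\tau)$ be the normalized histogram of its types. The utility is the ordered weighted average [17]

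$$U_r(\tau)=\sum_{i=1}^H\lambda_i\,r_{(i)}=\int_0^1\Lambda\Big(\sum_{b:\,r_b>\theta}\mathbf u_b(\tau)\Big)\,\mathrm d\theta,\qquad \lambda_i=\Lambda\big(\tfrac iH\big)-\Lambda\big(\tfrac{i-1}H\big).\tag{1}$$

The rule $\Lambda(x)=x$ gives the mean score. The *peak rule* $\Lambda_{\rm peak}(x)=1_{\{x>0\}}$ gives the best score, which is the multiple-instance model. Medians, trimmed means, means of the best or worst decile, and the worst score all come from *piecewise polynomial* rules. These are the rules that are polynomial on each open interval of some finite subdivision of $[0,1]$.

The noise model is that of [2]. Given the past, the expert prefers $\tau$ to $\tau'$ with probability $\psi(U(\tau)-U(\tau'))$, where

$$\psi(z)=\frac12+\frac z{2M}\Big(1+\ln\frac M{|z|}\Big).$$

Except in Theorem 3, $M\ge2$ is fixed and known. Since $\psi'(z)=\ln(M/|z|)/(2M)$ and $\ln x\le\sqrt x$, we have on $[-1,1]$

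$$\kappa|z-z'|\le|\psi(z)-\psi(z')|\le\sqrt{|z-z'|},\qquad\kappa=\frac{\ln2}{2M}.\tag{2}$$

No other property of $\psi$ is used.

Consider the tasks with at most $n$ types and horizon at most $n$. Let $Q_\Lambda(n)$ be the least $T$ such that, on each of them, some robot achieves expected loss at most $1/n$ for every $r$ after $T$ comparisons of whole trajectories. The function $Q_\Lambda$ is nondecreasing.

**Theorem 1** *Let $\Lambda$ be any rule. The following hold, with constants depending on $\Lambda$ and $M$.*

*(a) If $\Lambda$ is a polynomial or the peak rule, then $Q_\Lambda(n)=n^{O(1)}$. For every other rule, $\log Q_\Lambda(n)/\log n\to\infty$.*

*(b) If $\Lambda=\alpha\Lambda_{\rm peak}+(1-\alpha)\Lambda_0$, where $0<\alpha<1$ and $\Lambda_0$ is a polynomial rule, then $Q_\Lambda(n)=n^{\Theta(\log n)}$.*

*(c) If $\Lambda$ is piecewise polynomial and is neither a polynomial, the peak rule, nor a mixture as in (b), then $Q_\Lambda(n)=2^{n^{\Theta(1)}}$.*

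*The lower bounds hold on deterministic tasks, even if the expert reveals the exact utilities of the compared trajectories.*

Excerpts remove these differences. A one-step excerpt of type $b$ has utility $r_b$. By (2), comparing each reachable type with a fixed one $O(M^2\varepsilon^{-2}\log(n/\varepsilon))$ times estimates the scores within $\varepsilon$, up to a common shift. Since (1) is monotone and commutes with shifts, this yields expected loss $O(\varepsilon)$ for every rule. Theorem 1(a) thus says exactly when excerpts bring a superpolynomial saving.

### 2.2 Active policy selection

The upper bounds hold in a more general model. Each trajectory has features $\mathbf u(\tau)\in\mathbb R^D$ of Euclidean norm at most 1, and a nonempty bag $B(\tau)\subseteq\{1,\dots,m\}$ of sub-behaviors. The *mixed class* consists of the functions

$$h(\tau)=\langle\mathbf w,\mathbf u(\tau)\rangle+\max_{b\in B(\tau)}g(b),\qquad\|\mathbf w\|\le W,\quad g\in[0,1]^m,\tag{3}$$

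that take their values in $[0,1]$. Here $D\ge1$, $m\ge2$ and $W\ge1$. The *linear class* is the subclass $g=0$, and the *peak class* is the subclass $\mathbf w=0$. Taking $k$-tuples of sub-behaviors as bag elements covers experts who attend to $k$ moments, with $m^k$ in place of $m$.

Let $\mathcal H$ be one of the three classes and let $h^*\in\mathcal H$ be the expert's utility. The robot first demonstrates a reference trajectory $\tau_0$. At round $t=1,\dots,T$, let

$$\mathcal L_t(h)=\sum_{i<t}\big(o_i-\psi(h(\tau_i)-h(\tau_0))\big)^2,$$

where $o_i=1$ if $\tau_i$ was preferred to $\tau_0$, and $o_i=0$ otherwise. The robot then proceeds in three steps.

1. It forms $V_t=\{h\in\mathcal H:\mathcal L_t(h)\le\min_{\mathcal H}\mathcal L_t+\beta\}$, where $\beta=O((D+m)\log WT)$ is specified in section 5.1.
2. It selects $h_t\in V_t$ and a policy $\pi_t$ that jointly maximize $\mathbb E_{\tau\sim\pi}h(\tau)-h(\tau_0)$.
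3. It demonstrates one trajectory $\tau_t\sim\pi_t$, which the expert compares with $\tau_0$.

Finally it returns one of the $\pi_t$, chosen uniformly. In the *Bayesian variant*, $h^*$ has a known prior on $\mathcal H$, $h_t$ is drawn from the posterior, and $\pi_t$ is optimal for $h_t$. Both schemes are standard [14]. The guarantee for the mixed class is new.

**Theorem 2** *For the mixed class, on any task and for any $T\ge4$, the expected total loss of $\pi_1,\dots,\pi_T$ is at most*

$$M\,(D\log WT)^{O(\log m)}\sqrt T .$$

*The Bayesian variant satisfies the same bound on average over the prior.*

The eluder dimension cannot give this bound. Let trajectory $\mathbf x\in\{0,1\}^k$ visit the types $(a,x_a)$, and let $g_{\mathbf y}(a,x_a)=1_{\{x_a\ne y_a\}}$. The peak equals 1 except at $\mathbf x=\mathbf y$, where it is 0. The eluder dimension is therefore at least $2^k$, with only $2k$ types. What is hidden here, however, is a bad trajectory, and the robot has no need to find it.

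Accordingly, define the error of a hypothesis by

$$e_h(\tau)=h(\tau)-h(\tau_0)-h^*(\tau)+h^*(\tau_0).$$

A sequence $(\tau_j,h_j)_{j\ge1}$ is an *$(\varepsilon,\eta)$-chain* if

$$e_{h_j}(\tau_j)>\varepsilon\ \text{ for all }j,\qquad|e_{h_j}(\tau_i)|\le\eta\ \text{ for all }i<j.$$

**Lemma 1** *Let $\Gamma\ge1$. Suppose that for all $h^*\in\mathcal H$, all $\tau_0$ and all $\varepsilon\ge1/T$, every $(\varepsilon,\varepsilon/\Gamma)$-chain has length at most $N$. Then both schemes have expected total loss at most $6\Gamma\kappa^{-1}\sqrt{N\beta T}+5$.*

### 2.3 Bounding the number of overestimates

In a long chain, many hypotheses have a constant peak on one large set of earlier trajectories. If the true peak is constant there too, their linear errors must be almost constant on that set. Hence either the trajectories or the hypotheses occupy only half of the available dimensions. The next lemma makes this argument stable under noise.

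**Lemma 2** *Let $K\ge2$ and $\varepsilon>0$. Let $L\ge1$ be an integer with*

$$2^L\ge4D\ln\big(1+4^{L+3}W^2/\varepsilon^2\big),\tag{4}$$

*and set $\zeta=\varepsilon/2^{L+1}$. Let $\mathbf u_j,\mathbf v_j\in\mathbb R^D$, $j=1,\dots,N$, satisfy $\|\mathbf u_j\|\le1$, $\|\mathbf v_j\|\le2W$ and the following conditions.*

*(A) $\langle\mathbf v_j,\mathbf u_j-\mathbf u_i\rangle\ge\varepsilon/2$ whenever $i<j$.*

*(B) Every index set $I$ with $|I|\ge K$ has subsets $R,C$, each of size at least $|I|/K$, such that $|\langle\mathbf v_j,\mathbf u_i-\mathbf u_{i'}\rangle|\le\zeta$ for all $i,i'\in R$ and $j\in C$.*

*Then $N\le K^L$.*

For $\varepsilon\le1/4$, the least $L$ satisfying (4) has $2^L=O(D\log(DW/\varepsilon))$.

**Lemma 3** *The hypothesis of Lemma 1 holds with:*

- *$N=\Gamma^2=O(D\log DWT)$ for the linear class;*
- *$N=m^2$ and $\Gamma=1$ for the peak class;*
- *$N=m^2(3m)^L$ and $\Gamma=2^{L+2}$ for the mixed class, where $L$ is the least solution of (4) for $\varepsilon=1/T$.*

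Theorem 2 follows from Lemmas 1 and 3, since $L=O(\log(D\log WT))$.

### 2.4 Unknown and time-varying noise

The function $\psi$ arises in [2] by averaging over a noise threshold $\delta_t$ drawn uniformly in $[0,M]$. On deterministic tasks, the thresholds may instead be chosen adversarially, and any known bound $M>0$ is allowed.

**Theorem 3** *Consider a deterministic task with a utility in the mixed class, and let $\varepsilon\le1/4$. Suppose that, given the past, the expert correctly orders a pair with utility gap $z>0$ with probability at least $\frac12+\frac12\min(1,z/M)$. Then a trajectory of loss at most $2\varepsilon$ can be found, with probability at least $1-\rho$, using*

$$(1+M^2)\,(mDW/\varepsilon)^{O(\log(D\log(W/\varepsilon)))}\log(2/\rho)$$

*judgments.*

## 3 Hard tasks

All the hard tasks have the same form. The first action selects $\mathbf x$ in a finite set $X$, and the robot then follows a fixed trajectory $\tau_{\mathbf x}$. Step $i$ has type $(i,\xi_i(\mathbf x))$ for some map $\xi_i$ with few values, and is said to *display* $\xi_i(\mathbf x)$. Experts are indexed by $\mathbf y\in X$. The score of a step may be any function of $\mathbf y$ and of what the step displays.

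Such a task is a *needle of height $\gamma>0$* if $U_{\mathbf y}(\tau_{\mathbf x})=c+\gamma1_{\{\mathbf x=\mathbf y\}}$ for a constant $c$.

**Lemma 4** *On a needle of height $\gamma$, achieving expected loss at most $\gamma/2$ for all $\mathbf y$ requires $|X|/4-1/2$ judgments, even if they reveal exact utilities.*

### 3.1 Hiding a good behavior behind the peak

Let $d$ denote Hamming distance, and take $X=\{1,\dots,q\}^k$. The distance $d(\mathbf x,\mathbf y)$ is linear in $kq$ features of $\mathbf x$. It is also a peak over few sub-behaviors.

**Lemma 5** *For $q\ge2$ and $Z=\lceil2^{k+1}k\ln q\rceil$, there are maps $\xi_1,\dots,\xi_Z:X\to\{0,1\}^k$ such that $\max_i d(\xi_i(\mathbf x),\xi_i(\mathbf y))=d(\mathbf x,\mathbf y)$ for all $\mathbf x,\mathbf y$.*

Adding a step of constant score 1 turns this peak into $\max(1,d)$. Subtracting the linear representation of $d$ leaves

$$\max(1,d(\mathbf x,\mathbf y))-d(\mathbf x,\mathbf y)=1_{\{\mathbf x=\mathbf y\}}.\tag{5}$$

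**Theorem 4** *Let $m$ be large enough and $\log^2m\le D\le2^{\sqrt m}$. For the mixed class with $W=1$, there is a deterministic task on which expected loss $1/\log m$ requires $D^{\Omega(\log m)}$ judgments, even if they reveal exact utilities.*

In this range and for fixed $M$, Theorem 2 reaches the same loss with $D^{O(\log m)}$ judgments.

### 3.2 Hiding a good behavior under a prescribed rule

In (1), one score vector governs all parts of the utility, so a linear term cannot simply be subtracted. It is cancelled instead by additional steps whose ranks never change.

A *core* is a set of $H_0$ steps with *raw scores* $s_{(1)}\ge\dots\ge s_{(H_0)}$, meant to occupy the ranks $J+1,\dots,J+H_0$. Its *value* is $\sum_i\lambda_{J+i}s_{(i)}$.

**Lemma 6** *Suppose that a core has raw scores in $[0,A]$ and value*

$$\text{const}+\sum_{j=1}^K f_j(\mathbf y,\chi_j(\mathbf x))+\gamma1_{\{\mathbf x=\mathbf y\}},\qquad|f_j|\le A,\quad\gamma>0.$$

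*Suppose that each $\chi_j$ and each map displayed by the core takes at most $q'$ values, and that $K$ ranks outside the core have weight $\lambda_i\ge c/H$, with $0<c\le1$. Then there is a needle for $\Lambda$ with horizon $H$, at most $Hq'$ types, and height $c\gamma/(6AH^2)$.*

This lemma yields the lower bounds for piecewise polynomial rules. Any other rule has nonzero finite differences of every order at arbitrarily many locations. Each location supplies functions that average to a needle, but one score vector can realize only one of these functions per location. The colorful Carathéodory theorem shows that one per location is enough.

## 4 Discussion and Perspectives

The cost of learning from whole demonstrations is very sensitive to the expert's rule. Starting from the mean, any fixed extra weight on the best moment makes the cost quasi-polynomial. Any fixed extra weight on the worst moment makes it exponential. Replacing the best moment by the best decile also makes it exponential. The difficulty lies in exploration, since each of these classes has only $n$ parameters. This supports the suggestion of [2] that sub-behaviors should be shown separately.

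The results have three limits. They count judgments, and no efficient implementation of the selection step is claimed. The hard tasks have few types but many states and actions, so the classification may differ when the number of states is itself polynomial. Finally, for rules that are not piecewise polynomial, Theorem 1 proves superpolynomial growth without determining its rate.

## 5 Supplementary Material

### 5.1 Proof of Lemma 1

The argument follows [14], keeping track of the sign of the errors.

*Confidence sets.* Write $f_h(\tau)=\psi(h(\tau)-h(\tau_0))$. By (2), these functions have a $1/T$-net in the supremum norm of size $(O(WT^2))^{D+m}$. Set $\beta=3+\ln(T\,|\text{net}|)$.

Fix $h$ in the net. Put $d_i=f_h(\tau_i)-f_{h^*}(\tau_i)$ and $\nu_i=o_i-f_{h^*}(\tau_i)$. Then

$$\mathcal L_t(h)-\mathcal L_t(h^*)=\sum_{i<t}(d_i^2-2d_i\nu_i).$$

By Hoeffding's lemma, $\exp\sum_{i<t}(2d_i\nu_i-d_i^2/2)$ is a supermartingale. Apply Ville's inequality and a union bound. Passing from the net to all of $\mathcal H$ changes $\mathcal L_t$ by at most 2 and $\frac12\sum d_i^2$ by at most 1. So, with probability at least $1-1/T$,

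$$\mathcal L_t(h)-\mathcal L_t(h^*)\ge\frac{\kappa^2}2\sum_{i<t}e_h(\tau_i)^2-\beta\qquad\text{for all }h\in\mathcal H,\ t\le T.$$

On this event $h^*\in V_t$, and every $h\in V_t$ satisfies $\sum_{i<t}e_h(\tau_i)^2\le4\beta/\kappa^2$.

*Counting overestimates.* Work on this event, and write $e_t=e_{h_t}$, so that $|e_t|\le2$. For $1/T\le\varepsilon\le2$, consider the rounds with $h_t\in V_t$ and $e_t(\tau_t)>\varepsilon$. Say that $t$ conflicts with an earlier round $i$ if $|e_t(\tau_i)|>\varepsilon/\Gamma$. Each such $t$ conflicts with at most $4\beta\Gamma^2/(\kappa\varepsilon)^2$ earlier rounds.

Greedy coloring therefore splits these rounds into at most $8\beta\Gamma^2/(\kappa\varepsilon)^2$ chains. Their number is at most $A/\varepsilon^2$, where $A=8N\beta\Gamma^2/\kappa^2$. Hence

$$\sum_{t:\,h_t\in V_t}e_t(\tau_t)_+\le1+\int_0^\infty\min(T,A/\varepsilon^2)\,\mathrm d\varepsilon=1+2\sqrt{AT}.$$

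The complementary event adds at most 2 to the expectation of this sum.

*Conclusion.* For the optimistic scheme, whenever $h^*\in V_t$, the loss of $\pi_t$ is at most the conditional expectation of $e_t(\tau_t)$. The other rounds add at most 1 in expectation.

For the Bayesian variant, $h_t$ and $h^*$ have the same law given the past. The expected loss at round $t$ thus equals $\mathbb E\,e_t(\tau_t)$. Moreover $P(h_t\notin V_t)=P(h^*\notin V_t)\le1/T$, so rounds with $h_t\notin V_t$ add at most 2.

In both cases the total is at most $2\sqrt{AT}+5$. □

### 5.2 Proof of Lemma 2

*Supermodularity.* For positive semidefinite matrices, let $f(A,B)=\ln\det(\mathrm{Id}+AB)$. This function is symmetric in its two arguments and is at most $\operatorname{tr}(AB)$. For invertible $B$,

$$f(A_1+A_2,B)-f(A_1,B)=\int_0^1\operatorname{tr}\big[(B^{-1}+A_1+tA_2)^{-1}A_2\big]\,\mathrm dt .$$

The right side is nonnegative, and is nondecreasing in $B$ for the semidefinite order. By continuity, the left side keeps both properties for singular $B$. With $A=A_1+A_2$ and $B=B_1+B_2$, it follows that

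$$f(A_1,B_1)+f(A_2,B_2)\le f(A_1,B)+f(A,B_2)\le f(A,B)+\operatorname{tr}(A_1B_2).\tag{6}$$

*The potential.* For an index set $I$ and a scale $s>0$, define

$$F_s(I)=\max_{\mu,\nu}\ f\Big(s^{-2}\,\mathbb E_{(i,i')\sim\mu}(\mathbf u_i-\mathbf u_{i'})(\mathbf u_i-\mathbf u_{i'})^{\!\top},\ \ \mathbb E_{j\sim\nu}\,\mathbf v_j\mathbf v_j^{\top}\Big),$$

where $\mu$ and $\nu$ range over the distributions on $I\times I$ and on $I$.

Take $R$ and $C$ from (B), and let $s\ge\zeta$. Let $(A_1,B_1)$ and $(A_2,B_2)$ be the arguments of $f$ that attain $F_{2s}(R)$ and $F_{2s}(C)$. Averaging the two choices of $\mu$ and the two choices of $\nu$ gives, at scale $s$, the pair $(2A,B/2)$. Thus $f(A,B)\le F_s(I)$. By (B), $\operatorname{tr}(A_1B_2)\le\zeta^2/(4s^2)\le1/4$. Inequality (6) now gives

$$\min\{F_{2s}(R),F_{2s}(C)\}\le\tfrac12F_s(I)+\tfrac18.\tag{7}$$

*Iteration.* Suppose $N>K^L$. Start from the full index set at scale $\zeta$. By (4), its potential is at most $D\ln(1+16W^2/\zeta^2)\le2^L/4$. Apply (7) $L$ times, each time keeping the subset of smaller potential. The final set $I$ has more than one element, its scale is $2^L\zeta=\varepsilon/2$, and

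$$F_{\varepsilon/2}(I)\le\tfrac14+\tfrac14.$$

Take $i<j$ in $I$, and let $\mu$ and $\nu$ be the point masses at $(j,i)$ and $j$. By (A), $F_{\varepsilon/2}(I)\ge\ln2>1/2$. This is a contradiction. □

### 5.3 Proof of Lemma 3

Let $h_j$ have parameters $(\mathbf w_j,g_j)$ and let $h^*$ have parameters $(\mathbf w^*,g^*)$. Put $\eta=\varepsilon/\Gamma$, $e_j=e_{h_j}$, $\mathbf u_j=\mathbf u(\tau_j)$, $\mathbf v_j=\mathbf w_j-\mathbf w^*$, and $p_j(\tau)=\max_{b\in B(\tau)}g_j(b)$.

*Linear class.* This is the usual determinant argument. Suppose that a chain has length $N=\Gamma^2$. Set $\mathbf z_j=\mathbf u_j-\mathbf u_0$ and

$$G_j=(\eta/2W)^2\,\mathrm{Id}+\sum_{i<j}\mathbf z_i\mathbf z_i^\top.$$

Then $\mathbf v_j^\top G_j\mathbf v_j\le N\eta^2=\varepsilon^2$, whereas $\langle\mathbf v_j,\mathbf z_j\rangle>\varepsilon$. Hence $\mathbf z_j^\top G_j^{-1}\mathbf z_j>1$, and $\det G_{j+1}>2\det G_j$. This gives $2^N\le(1+16W^2T^2N^2)^D$, which is false for $N=\lceil C_0D\log DWT\rceil$ and a large constant $C_0$.

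*Fixing the responsible sub-behaviors.* For the other two classes, label index $j$ by a pair $(b^*,b)$ of maximizers of $g^*$ and of $g_j$ on $B(\tau_j)$. There are at most $m^2$ labels. Restrict the chain to one label.

The true peak is now constant, and every bag contains $b$. So, for constants $c_j$ and all remaining indices $i,j$,

$$e_j(\tau_i)=\langle\mathbf v_j,\mathbf u_i\rangle+p_j(\tau_i)+c_j,\qquad p_j(\tau_i)\ge g_j(b)=p_j(\tau_j).\tag{8}$$

For $i<j$, this implies

$$\langle\mathbf v_j,\mathbf u_j-\mathbf u_i\rangle\ge e_j(\tau_j)-e_j(\tau_i)>\varepsilon-\eta.\tag{9}$$

In the peak class $\mathbf v_j=0$ and $\eta=\varepsilon$, so each label occurs at most once. In the mixed class, (9) gives condition (A). Condition (B) rests on the following claim.

**Claim** *Let $I_1,I_2$ be nonempty index sets. There are $R\subseteq I_1$ and $C\subseteq I_2$, with $|R|\ge|I_1|/m$ and $|C|\ge|I_2|/m$, such that for each $j\in C$ the value $p_j(\tau_i)$ is the same for all $i\in R$.*

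To prove it, prune $I_1$. As long as some sub-behavior occurs in at least one but fewer than $|I_1|/m$ of the remaining bags, delete those bags. Each sub-behavior causes at most one such deletion, so some bags survive. Every surviving sub-behavior occurs in at least $|I_1|/m$ of them.

For each $j\in I_2$, choose a surviving sub-behavior that maximizes $g_j$. Let $b'$ be the most frequent choice. Let $C$ be the set of indices that chose it, and let $R$ be the set of surviving bags that contain it. Then $p_j(\tau_i)=g_j(b')$ on $R\times C$, which proves the claim.

Given $I$ with $|I|\ge3m$, let $I_1$ be its first $\lfloor|I|/2\rfloor$ elements and let $I_2$ be the others. Apply the claim. Every index of $R$ precedes every index of $C$, so (8) gives

$$|\langle\mathbf v_j,\mathbf u_i-\mathbf u_{i'}\rangle|=|e_j(\tau_i)-e_j(\tau_{i'})|\le2\eta=\zeta\qquad(i,i'\in R,\ j\in C).$$

Thus (B) holds with $K=3m$. Condition (4) holds for all $\varepsilon\ge1/T$. By Lemma 2, each label occurs at most $(3m)^L$ times. □

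### 5.4 Proof of Theorem 3

Take the least $L$ in (4). Set $\eta=\zeta/7$, $G=\lceil1/\eta\rceil$ and $N=m(6mG)^L$.

A *duel* is a majority vote over $O((1+M^2/\eta^2)\log(N/\rho))$ comparisons of one pair. By Azuma's inequality, a duel with gap above $\eta$ is wrong with probability at most $\rho/N^2$. Call $h$ *consistent* if $h(\tau)\ge h(\tau')-\eta$ whenever $\tau$ has beaten $\tau'$ in a duel.

The robot keeps a list of trajectories, initially empty. It looks for a consistent $h_j$ and a trajectory $\tau_j$ such that $h_j(\tau_j)\ge h_j(\tau_i)+\varepsilon$ for all listed $\tau_i$. If they exist, it adds $\tau_j$, duels it with each listed trajectory, and repeats. Otherwise it returns a listed trajectory with the most wins.

The following standard fact is also used in [1]. In a tournament, if $\tau$ has at least as many wins as $\tau'$, then $\tau$ beats $\tau'$ or beats some trajectory that does. Indeed, otherwise $\tau'$ beats $\tau$ and everything that $\tau$ beats. Hence $h(\tau)\ge h(\tau')-2\eta$ for every consistent $h$. If $h^*$ stays consistent, the output therefore has loss at most $\varepsilon+2\eta\le2\varepsilon$.

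It remains to show that the list has length at most $N$, whatever the answers. Restrict it to the indices $j$ with a common maximizer of $g_j$ on $B(\tau_j)$, which loses a factor of at most $m$. As in (9), condition (A) holds with $\mathbf v_j=\mathbf w_j$.

Given $I$ with $|I|\ge6mG$, apply the Claim to its two halves. Sort $R$ by decreasing number of wins within $R$, and take $G$ consecutive blocks of size $\lfloor|R|/G\rfloor$. Fix $j\in C$. The hypothesis $h_j$ is consistent with all the duels within $R$.

Call $h_j(\text{first})-h_j(\text{last})$ the *drop* of a block. By the tournament fact, the drops sum to at most $1+2\eta(G-1)$. Some block therefore has drop at most $3\eta$, and $h_j$ varies by at most $7\eta=\zeta$ on it.

One block has this property for at least $|C|/G$ of the indices $j$. Since $p_j$ is constant on $R$, condition (B) holds with $K=6mG$. Lemma 2 bounds the length of the list by $N$. There are at most $N^2$ duels, which gives both the failure probability and the number of judgments. □

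### 5.5 Proofs of Lemmas 4 to 6 and of Theorem 4

**Lemma 4.** Fix all random choices and run the robot against the constant utility $c$. It has at most $2T$ trajectories evaluated, and it returns a distribution on $X$. The run is identical against every $\mathbf y$ outside these trajectories. For uniform $\mathbf y$, the returned policy thus plays $\mathbf y$ with probability at most $(2T+1)/|X|$. Expected loss at most $\gamma/2$ requires this probability to be at least $1/2$. □

**Lemma 5.** Let $\xi_i(\mathbf x)=(f_{i,1}(x_1),\dots,f_{i,k}(x_k))$, with independent uniformly random functions $f_{i,a}:\{1,\dots,q\}\to\{0,1\}$. Such a map never increases distances. It preserves the distance of a given pair with probability at least $2^{-k}$. The probability that some pair is preserved by no map is at most $q^{2k}(1-2^{-k})^Z<1$. □

**Lemma 6.** Put $\rho_i=1-i/(H+1)$ and $\sigma=c/(6AH^2)$. Give a core step of raw score $s$ the score $\rho_{J+1}+\sigma s$. Add one step for each rank $i$ outside the core.

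- If $i$ is the $j$-th of the $K$ distinguished ranks, this step displays $\chi_j(\mathbf x)$ and scores $\rho_i-\sigma f_j(\mathbf y,\chi_j(\mathbf x))/\lambda_i$.
- Otherwise it displays nothing and scores $\rho_i$.

All the perturbations are at most $1/(6H)\le1/(3(H+1))$. So the scores lie in $[0,1]$ and the ranks are as intended. The terms $f_j$ cancel in (1), leaving a constant plus $\sigma\gamma1_{\{\mathbf x=\mathbf y\}}$. □

**Theorem 4.** Take $k=\lfloor(\log m)/6\rfloor$ and $q=\lfloor D/k\rfloor\ge\sqrt D$. Let $\mathbf u(\tau_{\mathbf x})$ be the concatenation of the one-hot codes of the $x_a$, divided by $\sqrt k$ and padded with zeros. Let $\mathbf w_{\mathbf y}=\mathbf u(\tau_{\mathbf y})/2$. The linear term is then $(k-d(\mathbf x,\mathbf y))/(2k)$.

Use $Z$ steps that display the maps of Lemma 5, with scores $d(\xi_i(\mathbf x),\xi_i(\mathbf y))/(2k)$. Add one step of score $1/(2k)$. The number of sub-behaviors is at most $1+2^kZ=O(m^{5/6}\log m)$, which is at most $m$ for large $m$.

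By (5), the utility is $\frac12+\frac1{2k}1_{\{\mathbf x=\mathbf y\}}$. Since $1/(4k)\ge1/\log m$ and $|X|\ge D^{k/2}$, Lemma 4 concludes. □

### 5.6 Proof of Theorem 1

**Upper bounds.** Let $\Lambda_0(x)=\sum_{j=1}^pa_jx^j$ be a polynomial rule. Since the histogram sums to 1, its utility (1) equals $\langle\mathbf w,\mathbf u^{\otimes p}\rangle$, where

$$\mathbf w=\sum_ja_j\int_0^1\mathbf 1_{\{r>\theta\}}^{\otimes j}\otimes\mathbf 1^{\otimes(p-j)}\,\mathrm d\theta .$$

Here $\|\mathbf u^{\otimes p}\|\le1$ and $\|\mathbf w\|\le n^{p/2}\sum_j|a_j|$. So polynomial rules, the peak rule and their mixtures lie respectively in the linear, peak and mixed classes, with $m=n$ and $D,W=n^{O(1)}$. Lemmas 1 and 3 give average loss $1/n$ after $n^{O(1)}$ rounds in the first two cases, and after $n^{O(\log n)}$ rounds in the third.

For an arbitrary rule, a task has at most $4^n$ histograms, because $H\le n$. The utility is linear in their one-hot code, with $D=4^n$ and $W=2^n$. Hence $Q_\Lambda(n)\le2^{O(n)}$.

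**Two observations.** Suppose that a core has nonnegative integer raw scores, of which $N_\ell$ exceed $\ell$. Its value is then

$$\sum_{\ell\ge0}\Big[\Lambda\Big(\frac{J+N_\ell}H\Big)-\Lambda\Big(\frac JH\Big)\Big].\tag{10}$$

Next, suppose that $\Lambda$ is a nonconstant polynomial on $(0,x_0)$. Its derivative is at least some $c>0$ on a closed subinterval of positive length. So $\Omega(H)$ ranks have weight at least $c/H$. Suppose that the core lies within $O(H_0)$ ranks of $0$ or of $x_0H$, and that $H\ge C_0(K+H_0)$ for a large constant $C_0$. Then these ranks avoid the core and number at least $K$, as Lemma 6 requires.

**Lower bound in (b).** Take $q=2^k$ and $J=0$. The core consists of $Z$ steps that display the maps of Lemma 5, with raw scores $d(\xi_i(\mathbf x),\xi_i(\mathbf y))$, and one step of raw score 1. By (10) and (5), its value is

$$\alpha1_{\{\mathbf x=\mathbf y\}}+\alpha\sum_{a=1}^k1_{\{x_a\ne y_a\}}+(1-\alpha)\sum_{\ell=0}^{k-1}\Lambda_0(N_\ell/H).$$

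Each $N_\ell$ is a sum of $Z+1$ indicators, one per step. Expanding its powers writes the last sum as at most $p(Z+1)^p$ terms of size $O(k)$. Each term depends on $\mathbf x$ through at most $p$ of the maps $\xi_i$.

Lemma 6 therefore applies with $\gamma=\alpha$, $A=O(k)$, $q'=2^{kp}$ and $K,H=2^{O(k)}$. It gives a needle with $|X|=2^{k^2}$ whose horizon, number of types and inverse height are all $2^{O(k)}$. By Lemma 4, $Q_\Lambda(n)=n^{\Omega(\log n)}$.

**Lower bound in (c).** A rule that is polynomial on $(0,1]$ is a polynomial, the peak rule, or a mixture as in (b). So $\Lambda$ is not polynomial on $(0,1]$. Let $p$ bound the degrees of its pieces. Let $(0,x_0)$ be the largest interval starting at 0 on which it equals one polynomial $P$.

If $x_0=1$, then $\Lambda(1)>P(1)$. If $x_0<1$, then $\Lambda=P+S$ just to the right of $x_0$, for a polynomial $S$. Moreover $S\ne0$, since otherwise monotonicity would force $\Lambda(x_0)=P(x_0)$ and the interval could be extended.

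Take $X=\{0,1\}^k$ with $k>p+2$, and $H=C_0k^{p+1}$ with $C_0$ a large integer. Let $a=k-d(\mathbf x,\mathbf y)$ be the number of agreements. If $x_0<1$, let $J^*$ be an integer nearest to $x_0H$. Then

$$\frac{J^*-1}H<x_0,\qquad\frac1{2H}\le\frac{J^*+1}H-x_0\le\frac3{2H},\qquad\Big|S\Big(\frac{J^*+1}H\Big)\Big|=\Omega(H^{-p}).$$

We build a core of value $G(a)+\gamma1_{\{a=k\}}$, where $G$ is a polynomial of degree at most $p+1$ and $\gamma=\Omega(H^{-p})$.

*Case 1: $x_0=1$, or $S>0$ just to the right of $x_0$.* Use two steps per coordinate, each displaying that coordinate. Their raw score is 1 on agreement and 0 otherwise. Choose $J+2k=H$ if $x_0=1$, and $J+2k=J^*+1$ otherwise.

The value is $\Lambda((J+2a)/H)-\Lambda(J/H)$. For $a<k$, the first argument lies in $(0,x_0)$. This gives the required form, with $\gamma=\Lambda(1)-P(1)$ or $\gamma=S((J^*+1)/H)$ respectively.

*Case 2: $S<0$ just to the right of $x_0$.* Use two steps per coordinate, with raw score $k-1$ on agreement and 0 otherwise. Add two constant steps for each raw score $1,\dots,k-2$. Then $N_\ell=2a+2(k-2-\ell)$ for $0\le\ell\le k-2$. With $J=J^*-2k+3$,

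$$J+N_\ell=J^*+2(a-\ell)-1 .$$

This exceeds $x_0H$ when $\ell<a$ and is below it otherwise. In (10), the contribution of $P$ is a polynomial in $a$. For $a<k$, the contribution of $S$ is

$$\sum_{j=1}^aS\Big(\frac{J^*+2j-1}H\Big),$$

which is a polynomial in $a$ of degree at most $p+1$. For $a=k$, the contribution is the same sum without its term $j=1$. This gives the required form, with $\gamma=-S((J^*+1)/H)>0$.

*Cancelling $G$.* If $P$ is constant, monotonicity excludes Case 2. Then $G$ is constant and Lemma 6 applies with $K=0$. Otherwise, use Newton's formula

$$G(a)=\sum_{j=0}^{p+1}\Delta^jG(0)\binom aj=\sum_{E\subseteq\{1,\dots,k\},\ |E|\le p+1}\Delta^{|E|}G(0)\,1_{\{\mathbf x_E=\mathbf y_E\}},$$

where $\Delta$ is the forward difference. The numbers $G(0),\dots,G(p+1)$ are values of the core, so they lie in $[0,k]$. Lemma 6 applies with $K\le(k+1)^{p+1}$, $q'=2^{p+1}$ and $A=2^{p+1}k$.

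The resulting needle has $|X|=2^k$. Its horizon, number of types and inverse height are $k^{O(1)}$. By Lemma 4, $Q_\Lambda(n)\ge2^{n^{\Omega(1)}}$.

**Lower bound in (a).** By (b) and (c), it remains to treat a rule that is not piecewise polynomial. Fix $k\ge1$. We show that $Q_\Lambda(n)=\Omega(n^k)$, with a constant depending on $k$ and $\Lambda$.

*Step 1: nonzero finite differences.* Consider the points of $(0,1)$ that have no neighborhood on which $\Lambda$ is a polynomial of degree less than $k$. There are infinitely many, since otherwise $\Lambda$ would be piecewise polynomial. Choose $2^k$ disjoint open intervals around such points, numbered from left to right.

The $\ell$-th interval contains a rational progression $a_\ell,a_\ell+b_\ell,\dots,a_\ell+kb_\ell$, with $b_\ell>0$, such that

$$\delta_\ell=\sum_{j=0}^k(-1)^j\binom kj\Lambda(a_\ell+jb_\ell)\ne0 .$$

Otherwise $\Lambda$ would agree with a polynomial of degree less than $k$ on each grid $\frac1{s!}\mathbb Z$ within the interval. The grids are nested, so this polynomial is the same for all large $s$. By monotonicity, $\Lambda$ would equal it on the whole interval.

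*Step 2: averaging at one location.* For $\sigma,\sigma'\in\{0,1\}^k$, define a function of $z\in\{0,1\}^k$ by

$$f_{\ell,\sigma,\sigma'}(z)=\Lambda\Big(a_\ell+b_\ell\sum_{i=1}^k\big[z_i\sigma_i+(1-z_i)\sigma'_i\big]\Big).$$

Draw $\sigma'$ uniformly. Independently, draw $\sigma$ with probabilities $2^{-k}(1+\omega(-1)^{\sum_i\sigma_i})$, where $|\omega|\le1$. Any $k-1$ coordinates of $\sigma$ are jointly uniform.

For $z\ne\mathbf 1$, the $k$ bracketed bits are therefore jointly uniform, and the mean of $f_{\ell,\sigma,\sigma'}(z)$ is a constant independent of $z$. For $z=\mathbf 1$, the mean is this constant plus $\omega2^{-k}\delta_\ell$.

Set $\gamma=2^{-k}\min_\ell|\delta_\ell|$, and choose $\omega=2^k\gamma/\delta_\ell$. This shows that, modulo constants, $\gamma1_{\{z=\mathbf 1\}}$ lies in the convex hull of each of the $2^k$ families $\{f_{\ell,\sigma,\sigma'}\}_{\sigma,\sigma'}$.

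*Step 3: one function per location.* The colorful Carathéodory theorem [3] states the following. If a point of $\mathbb R^e$ lies in the convex hull of each of $e+1$ sets, then it lies in the convex hull of $e+1$ points, one from each set.

The functions on $\{0,1\}^k$ modulo constants form a space of dimension $2^k-1$. So there are one function $f_\ell$ from each family, and weights $c_\ell\ge0$ of sum 1, such that

$$\sum_\ell c_\ell f_\ell(z)=\text{const}+\gamma1_{\{z=\mathbf 1\}}.\tag{11}$$

*Step 4: the task.* Let $H$ be a common denominator of all the $a_\ell$ and $b_\ell$. Set $\theta_0=1$ and $\theta_\ell=\theta_{\ell-1}-c_\ell$. Take $X=\{1,\dots,q\}^k$ and $z_i=1_{\{x_i=y_i\}}$.

Block $\ell$ consists of the steps $a_\ell H+1,\dots,(a_\ell+kb_\ell)H$, split into $k$ groups of $b_\ell H$ steps. The steps of group $i$ display $x_i$. They score $\theta_{\ell-1}$ if the $i$-th bracketed bit of $f_\ell$ equals 1, and $\theta_\ell$ otherwise. Steps before the first block score 1. Steps after block $\ell$ and before the next block, if any, score $\theta_\ell$.

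For $\theta_\ell<\theta<\theta_{\ell-1}$, the steps that score above $\theta$ are those before block $\ell$, together with the groups of block $\ell$ whose bit is 1. The integrand of (1) is then $f_\ell(z)$. So the utility equals (11), and the task is a needle of height $\gamma$ with at most $Hq$ types.

Neither $H$ nor $\gamma$ depends on $q$. For large $n$, take $q=\lfloor n/H\rfloor$. Lemma 4 gives

$$Q_\Lambda(n)\ge\lfloor n/H\rfloor^k/4-1/2 .$$

Since $k$ was arbitrary, $\log Q_\Lambda(n)/\log n\to\infty$. □
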